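\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\let\eps=\varepsilon
\DeclareMathOperator{\Dim}{\mathrm{Dim}}
\newcommand{\cnd}{\mskip 0.8mu | \mskip 0.8mu}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Conditional normality and the powers\\ of Champernowne's number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Champernowne's number $C=0.123456789101112\ldots$ is the standard example of a normal number. Nandakumar, Pulari and S defined normality relative to an oracle, and Shen gave several equivalent forms of their definition. We ask whether the classical normal numbers are normal relative to each other, and whether the digits of $C$ help a finite-state gambler to bet on the digits of $C^2$.

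Let $B$ and $E$ be the concatenations of the squares and of the primes. We prove that each of the numbers $E,B,C,C^2,C^3,\ldots$ is normal relative to any finite set of the others. Equivalently, all their nontrivial rational linear combinations are normal. (One base, chosen arbitrarily, is used both for concatenation and for normality.) In particular, \emph{every nonconstant polynomial in $C$ with rational coefficients is normal}. The last statement remains true if $C$ is replaced by the concatenation of the values of any nonconstant polynomial that takes positive integer values at positive integers. It strengthens both the normality theorem of Davenport and Erd\H{o}s and the transcendence theorem of Mahler. For integer polynomials of degree at least $2$ in these numbers, the discrepancy of the first $N$ shifts is $O(N^{-\delta})$ for some $\delta>0$, whereas for $C$ itself it is not even $o(1/\log N)$.
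\end{abstract}

\section{Introduction}

We first recall the classical examples of normal numbers, and then explain which questions about them are raised by the notion of conditional normality. An integer base $b\ge2$ is fixed throughout. Digits and normality always refer to this base; the examples are printed for $b=10$.

\subsection{Normal numbers obtained by concatenation}

A real number is \emph{normal} if every block of $k$ digits has limit frequency $b^{-k}$ in its expansion. The three best-known examples are
\[
C=0.1\,2\,3\,4\,5\ldots,\qquad B=0.1\,4\,9\,16\,25\ldots,\qquad E=0.2\,3\,5\,7\,11\ldots
\]
They go back to Champernowne~\cite{ch}, Besicovitch~\cite{bes}, and Copeland and Erd\H{o}s~\cite{ce}. The first two have the form
\[
x_f=0.f(1)f(2)f(3)\ldots,
\]
where $f$ is a nonconstant polynomial taking positive integer values at positive integers. Davenport and Erd\H{o}s~\cite{de} proved that every $x_f$ is normal, and Mahler~\cite{mahler} had proved earlier that every $x_f$ is transcendental. Proofs of normality for $C$, $B$ and $E$ based on finite-state complexity are discussed in~\cite{ks}.

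These normality proofs depend on our knowing the digits. After one multiplication this knowledge is lost: the $n$th digit of $C^2$ involves all the first $n$ digits of $C$.

\subsection{Oracles and arithmetic}

Nandakumar, Pulari and S~\cite{nps} introduced finite-state dimension and normality \emph{relative to an oracle}. In their game a finite automaton bets on the digits of one sequence while watching another sequence through a bounded window placed at the same position. The first sequence is normal relative to the second one if no such gambler wins at an exponential rate. They also described this notion by block entropies. Shen~\cite{shen} simplified the proof and added descriptions by automatic complexity, superadditive complexity measures and a priori complexity.

So we have a robust way to say that one number is of no use for predicting another. Is $C$ normal relative to $E$? Is $C^2$ normal relative to $C$? The second question has no counterpart in algorithmic randomness, where an oracle for $x$ computes~$x^2$. A finite automaton cannot square, but it might still detect a correlation.

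These questions turn out to be arithmetic ones. A number $y$ is normal relative to $z$ if and only if $y+qz$ is normal for every rational $q$, and the same holds for several oracles (Proposition~\ref{prop:criterion}). Thus the powers of $x$ are normal relative to each other exactly when every nonconstant rational polynomial in $x$ is normal.

\subsection{What was known}

Wall~\cite{wall} showed that nonconstant affine maps with rational coefficients preserve normality. There is no similar theorem for squaring: a normality-preserving map that is twice continuously differentiable must be affine~\cite{manai-operations}. For almost every $x$ all nonconstant rational polynomials in $x$ are normal, but examples had to be built for the purpose. Becher and Madritsch~\cite{bm} constructed a computable $x$ such that $x$ and $1/x$ are normal. Manai~\cite{manai} constructed a computable $x$ such that all nonconstant rational polynomials in $x$ are normal. His algorithm takes at least exponential time, and he points out that no concrete $x$ with both $x$ and $x^2$ normal had been known before. These constructions work in all bases at once, which our results do not. We are not aware of an earlier proof that $C^2$ is normal.

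Relatively normal pairs can be obtained by splitting one normal sequence along arithmetic progressions~\cite{nps}. There are also algorithms that produce pairs with the stronger property of finite-state independence, where the two reading heads move separately; see~\cite{pulari}. In this paper the oracle is always synchronous.

\subsection{What follows}

We show that no special construction is needed in a fixed base: all nonconstant rational polynomials in $x_f$ are normal. We also compute all conditional dimensions in the rational span of $1,E,B,C,C^2,\ldots$

Here is the idea for $C^2$. As the example $1/99^2=0.00\,01\,02\,03\ldots$ suggests, the part of $C$ made of $L$-digit integers is a piece of a fraction with denominator $(b^L-1)^2$. Therefore $C^2$ also agrees with a fraction on long stretches of digits. The numerator of this fraction depends on the entire preceding part of $C$, and we know almost nothing about it. However, only boundedly many values of $L$ survive in the denominator. Because of this, the numbers $b^nC^2\bmod 1$ are very close to the values of a cubic polynomial when $n$ runs through a suitable arithmetic progression. The unknown numerator affects the lower coefficients of this polynomial, but the leading coefficient can be computed up to a fraction with a small denominator. Weyl's inequality needs nothing more.

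Several ingredients are borrowed. The representation of $x_f$ by fractions is Mahler's~\cite{mahler}. Proving normality by following a fraction over a long stretch is the method of Stoneham and Korobov; see Bailey and Crandall~\cite{bc}. Gaps in the powers of a lacunary series were used by Knight~\cite{knight} to prove transcendence. Weyl's inequality was applied to $x_f$ itself in~\cite{de}. The new steps are the description of the surviving denominators (Section~\ref{subsec:active}) and the computation of the leading coefficient (Section~\ref{subsec:leading}).

Section~\ref{sec:def} contains the definitions and statements, and Section~\ref{sec:proof} contains the proofs.

\section{Formal definitions}\label{sec:def}

\subsection{Conditional dimensions of real numbers}

The digits of a real number are those of its fractional part; we use the terminating expansion when there is a choice. Let $y$ be a real number and let $z=(z_1,\ldots,z_r)$ be a tuple of real numbers. Choose $n$ uniformly in $\{0,\ldots,N-1\}$, and in each number take the block of digits at positions $n+1,\ldots,n+k$. Let $H_{k,N}(y\cnd z)$ be the conditional entropy of the block of $y$ given the blocks of all $z_i$, with logarithms to base $b$. Put
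\[
\dim(y\cnd z)=\lim_k\liminf_N\frac{H_{k,N}(y\cnd z)}{k},\qquad
\Dim(y\cnd z)=\lim_k\limsup_N\frac{H_{k,N}(y\cnd z)}{k}.
\]
We say that $y$ is \emph{normal relative to} $z$ if $\dim(y\cnd z)=1$. This is the sliding-window definition from~\cite{shen}, with the binary alphabet replaced by larger finite alphabets. It is the only form of the definition that our proofs use.

The speed of convergence is measured by the \emph{discrepancy}
\[
D_N(y)=\sup_{I}\left|\frac{\#\{0\le n<N\colon \{b^ny\}\in I\}}{N}-|I|\right|,
\]
where $I$ ranges over subintervals of $[0,1)$. It bounds the error in the frequency of every block.

\subsection{Two kinds of concatenations}

The letter $f$ always denotes a nonconstant polynomial that takes positive integer values at positive integers. For an integer $p\ge1$, the \emph{weight} of the power $x_f^p$ (formally, of the pair $f,p$) is
\[
w=p\,(\deg f+1).
\]
So $C,C^2,C^3,\ldots$ have weights $2,4,6,\ldots$, and $B$ has weight $3$.

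A \emph{thin Copeland--Erd\H{o}s number} is the concatenation $0.a_1a_2a_3\ldots$ of positive integers $a_1<a_2<\ldots$ such that
\[
a_m=m^{1+o(1)}\quad\text{and}\quad a_m/m\to\infty.
\]
By the theorem of Copeland and Erd\H{o}s~\cite{ce}, the first condition implies that the concatenation is normal. The second one says that the set of all $a_m$ has density zero. The primes satisfy both.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let
\[
y=q_1x_{f_1}^{p_1}+\ldots+q_sx_{f_s}^{p_s},
\]
where $s\ge1$ and the $q_i$ are nonzero rationals. Assume that exactly one term has the maximal weight. Then $y$ is normal. Moreover, $y$ is normal relative to every thin Copeland--Erd\H{o}s number $z$, and $y+qz$ is normal for every rational~$q$.

In particular, $P(x_f)$ is normal for every nonconstant polynomial $P$ with rational coefficients.
\end{theorem}

For $P(t)=t$ the last statement is the theorem of Davenport and Erd\H{o}s. Since $0$ is not normal, it also implies Mahler's theorem. Some assumption on the terms is necessary: for $f(m)=m+1$ we have $bC-x_f=1$.

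\begin{corollary}
Take any family of powers $x_f^p$ with pairwise different weights, one thin Copeland--Erd\H{o}s number, and the number $1$. These numbers are linearly independent over $\mathbb{Q}$. If $y,z_1,\ldots,z_r$ belong to their rational span, then
\[
\dim(y\cnd z)=\Dim(y\cnd z)=
\begin{cases}
0,&\text{if } y\in\mathbb{Q}+\mathbb{Q}z_1+\ldots+\mathbb{Q}z_r,\\
1&\text{otherwise.}
\end{cases}
\]
In particular, each of the numbers $E,B,C,C^2,C^3,\ldots$ is normal relative to any finite set of the others.
\end{corollary}

For nonlinear polynomials we get quantitative statements as well.

\begin{theorem}\label{thm:rate}
For every $f$ and every $p\ge2$ there exists $\delta>0$ such that:
\begin{itemize}
\item[\textup{(a)}] $D_N(P(x_f))=O(N^{-\delta})$ for every polynomial $P$ of degree $p$ with integer coefficients \textup(the implied constant may depend on $P$\textup);
\item[\textup{(b)}] $H_{k,N}(x_f^p\cnd x_f,x_f^2,\ldots,x_f^{p-1})\ge k-O(1)$, uniformly for $k\le\delta\log_bN$.
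\end{itemize}
\end{theorem}

\begin{remark}
Part (a) fails for $p=1$, since $D_N(C)$ is not $o(1/\log N)$ by a result of Schiffer~\cite{schiffer}. So the digits of $C^2$ are much better distributed than those of $C$. Part (b) says that the oracle remains useless for blocks of logarithmic length. This range is optimal up to the value of $\delta$, because $H_{k,N}\le\log_bN$.
\end{remark}

\section{Proofs}\label{sec:proof}

We write $e(t)=\exp(2\pi it)$. The notation $U\ll V$ means $U=O(V)$, and $U\asymp V$ means $U\ll V\ll U$. Implied constants may depend on the base and on the fixed polynomials and exponents. We use three classical results.

\begin{itemize}
\item \emph{Wall's theorems} (\cite{wall}; see also~\cite[Chapter 4]{bugeaud}). A number $y$ is normal if and only if $\sum_{n<N}e(hb^ny)=o(N)$ for every integer $h\ne0$. If $y$ is normal, then so is $qy+q'$ for all rational $q\ne0$ and $q'$.

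\item \emph{Weyl's inequality}~\cite[Lemma 2.4]{vaughan}. Let $\varphi$ be a real polynomial of degree $D\ge2$ with leading coefficient $\lambda$. Let $|\lambda-a/q|\le q^{-2}$ for coprime integers $a$ and $q\ge1$. Then for every $\eta>0$
\[
\sum_{0\le m<X}e(\varphi(m))\ll X^{1+\eta}\left(\frac1q+\frac1X+\frac{q}{X^D}\right)^{2^{1-D}},
\]
where the constant depends only on $D$ and $\eta$.

\item \emph{The Erd\H{o}s--Tur\'an inequality}~\cite[Chapter 2, Theorem 2.5]{kn}. For every $R\ge1$,
\[
D_N(y)\ll\frac1R+\sum_{1\le h\le R}\frac1{hN}\Bigl|\sum_{n<N}e(hb^ny)\Bigr|.
\]
\end{itemize}

\subsection{From oracles to linear combinations}

The following criterion is a conditional version of Maxfield's criterion for normal tuples~\cite{maxfield}. The oracles in it need not be normal.

\begin{proposition}\label{prop:criterion}
A number $y$ is normal relative to $z=(z_1,\ldots,z_r)$ if and only if $y+q_1z_1+\ldots+q_rz_r$ is normal for all rational $q_1,\ldots,q_r$.
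\end{proposition}

\begin{proof}
By Wall's theorems, the second condition says that
\begin{equation}\label{eq:criterion}
\sum_{n<N}e\bigl(b^n(hy+h_1z_1+\ldots+h_rz_r)\bigr)=o(N)
\end{equation}
for all integers $h\ne0$ and $h_1,\ldots,h_r$.

Shift the digit sequences of $y$ and $z$ by the same uniformly random $n<N$. This gives a distribution on pairs $(\alpha,\beta)$, where $\alpha$ is a sequence of digits and $\beta$ is a sequence of $r$-tuples of digits. Call the weak limit points of these distributions, as $N\to\infty$, \emph{limit measures}. For a limit measure $\nu$, let $H_k(\nu)$ be the entropy of the first $k$ terms of $\alpha$ given the first $k$ terms of $\beta$. By compactness and continuity of entropy,
\[
\liminf_NH_{k,N}(y\cnd z)=\min_\nu H_k(\nu).
\]
Limit measures are shift-invariant, so $H_k(\nu)$ is subadditive in $k$. Let $\pi$ be the continuous map that sends a digit sequence to the point of $\mathbb{R}/\mathbb{Z}$ it represents; we apply it to $\beta$ coordinatewise. Comparing Fourier coefficients, we see that~\eqref{eq:criterion} holds if and only if, under every limit measure, $\pi(\alpha)$ is uniform and independent of $\pi(\beta)$.

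Suppose that $\dim(y\cnd z)=1$. Subadditivity gives $H_k(\nu)/k\ge\lim_jH_j(\nu)/j\ge1$ for all $k$ and $\nu$. Hence $\alpha$ is uniform and independent of $\beta$, and~\eqref{eq:criterion} follows.

Conversely, suppose that $\pi(\alpha)$ is uniform and independent of $\pi(\beta)$. Almost surely $\pi(\alpha)$ has only one expansion, so $\alpha$ is uniform and independent of $\pi(\beta)$. Given $\pi(\beta)$, there are at most $2^r$ possibilities for $\beta$. Therefore $H_k(\nu)\ge k-r$ for all $k$ and $\nu$, and $\dim(y\cnd z)=1$.
\end{proof}

\subsection{From concatenations to fractions}\label{subsec:fractions}

Fix $f$ of degree $d$. Write $\Delta f(m)=f(m+1)-f(m)$. The differences $\Delta^jf(m)$ are integers for $m\ge1$, and $\kappa=\Delta^df$ is a positive integer constant.

Let $m_L$ be the least $m$ with $f(m)\ge b^{L-1}$. Choose $L_0$ so large that $f$ increases from $m_{L_0}$ on and $m_L<m_{L+1}$ for all $L\ge L_0$. It is convenient to work with the \emph{trimmed number}
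\[
x=0.f(m_{L_0})f(m_{L_0}+1)f(m_{L_0}+2)\ldots
\]
We assign to $x^p$ the same weight as to $x_f^p$. There is an integer $u\ge0$ for which $b^ux_f-x$ is an integer. Hence $b^{up}x_f^p$ equals $x^p$ plus an integer combination of $1,x,\ldots,x^{p-1}$, and we will be able to return to $x_f$ at the end.

For $L\ge L_0$, \emph{stage $L$} consists of the values of $f$ that have $L$ digits. It occupies positions $t_{L-1}+1,\ldots,t_L$ of $x$, where
\[
t_{L_0-1}=0,\qquad t_L=t_{L-1}+L\,(m_{L+1}-m_L).
\]
The numbers $t_L$, including $0$, are called \emph{breakpoints}. Since $m_L$ is asymptotic to a constant multiple of $b^{L/d}$, we have
\begin{equation}\label{eq:growth}
t_L\asymp L\,b^{L/d}\qquad(L\ge L_0).
\end{equation}
So there are $O(\log V)$ breakpoints up to $V\ge2$. For a fixed $c>1$, there are $O(1)$ breakpoints in $[n/c,n]$, uniformly in $n$.

From $f(m+i)=\sum_j\binom ij\Delta^jf(m)$ we get Mahler's formula
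\[
G_L(m):=\sum_{i\ge0}\frac{f(m+i)}{b^{L(i+1)}}=\sum_{j=0}^d\frac{\Delta^jf(m)}{(b^L-1)^{j+1}}.
\]
The contribution $U_L$ of stage $L$ to $x$ is the difference of two such series:
\[
U_L=b^{-t_{L-1}}u_{L,0}+b^{-t_L}u_{L,1},\qquad
u_{L,0}=G_L(m_L),\quad u_{L,1}=-G_L(m_{L+1}).
\]
We need the following properties (here $\sigma\in\{0,1\}$):
\begin{itemize}
\item[(i)] $b^{t_L}U_L$ is an integer, and $L$ divides $t_L-t_{L-1}$;
\item[(ii)] $(b^L-1)^{d+1}u_{L,\sigma}$ is an integer congruent to $(-1)^\sigma\kappa$ modulo $b^L-1$;
\item[(iii)] $u_{L,\sigma}=O(1)$.
\end{itemize}
The first two are immediate. The third holds because $\Delta^jf(m)\ll m^d\ll b^L$ for $m\le m_{L+1}$.

Now raise $x=\sum_LU_L$ to the power $p$. A \emph{box} is a tuple $\mathbf L=(L_1,\ldots,L_p)$ of stages. We obtain an absolutely convergent series
\begin{equation}\label{eq:expansion}
x^p=\sum_{\mathbf L}\ \sum_{\sigma\in\{0,1\}^p}b^{-v(\mathbf L,\sigma)}\prod_{i=1}^pu_{L_i,\sigma_i},
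\qquad v(\mathbf L,\sigma)=\sum_{i=1}^pt_{L_i-1+\sigma_i}.
\end{equation}
The exponents $v(\mathbf L,\sigma)$ are the sums of $p$ breakpoints; we call them the \emph{corners} of $x^p$. Only $O(\log^pV)$ terms of the series have $v(\mathbf L,\sigma)\le V$.

Let $S_n$ be the sum of the terms with $v(\mathbf L,\sigma)\le n$, and let $S_n(\mathbf L)$ be the part of $S_n$ that comes from the box $\mathbf L$. The rational number $S_n$ changes only when $n$ reaches a corner. If $R\ge1$ and there are no corners strictly between $n$ and $n+R$, then (iii) gives
\begin{equation}\label{eq:tail}
b^n|x^p-S_n|\ll\sum_{v\ge n+R}v\,b^{n-v}\ll(n+R)\,b^{-R}.
\end{equation}
So, away from the corners, we may study $b^nS_n$ instead of $b^nx^p$.

\subsection{Active stages}\label{subsec:active}

At first sight the denominator of $b^nS_n$ involves $b^L-1$ for every stage $L$ up to about $d\log_bn$. A common multiple of so many periods $L$ would be too long for our purposes. In fact almost all these denominators cancel.

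We say that stage $L$ is \emph{active at $n$} (for $x^p$) if
\[
v+t_{L-1}\le n<v+t_L
\]
for some $v$ that is a sum of $p-1$ breakpoints. Both ends of this inequality are corners, so the set of active stages also changes only when $n$ reaches a corner.

\begin{lemma}\label{lem:few}
The number of stages active at $n$ is bounded by a constant independent of $n$.
\end{lemma}

\begin{proof}
Let $\Lambda_j(n)$ be the set of stages $L$ such that $t_{L-1}\le n-v<t_L$ for some sum $v$ of $j$ breakpoints. We prove by induction on $j$ that its size is bounded uniformly in $n\ge0$. For $j=0$ it has one element.

Let $j\ge1$. If $v\le n/2$, then $n-v\in[n/2,n]$, and this interval meets only $O(1)$ of the intervals $[t_{L-1},t_L)$. If $n/2<v\le n$, then the largest summand $t$ of $v$ lies in $[n/(2j),n]$. There are $O(1)$ such breakpoints $t$, and $L\in\Lambda_{j-1}(n-t)$ for one of them.
\end{proof}

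\begin{lemma}\label{lem:denominator}
Let $\mathbf L$ be a box, and let $A$ be the set of indices $i$ for which $L_i$ is active at $n$. Then
\[
b^nS_n(\mathbf L)\prod_{i\in A}(b^{L_i}-1)^{d+1}
\]
is an integer. Consequently, if $T$ is a positive common multiple of the active stages and $w=p(d+1)$, then $(b^T-1)^w\,b^nS_n$ is an integer.
\end{lemma}

\begin{proof}
Let $i\notin A$. Changing $\sigma_i$ never affects the inequality $v(\mathbf L,\sigma)\le n$, since otherwise $L_i$ would be active. So we may sum over all such $\sigma_i$ first, and each of these summations restores a whole factor $U_{L_i}$. Thus $S_n(\mathbf L)$ is the sum of the products
\[
\prod_{i\in A}b^{-t_{L_i-1+\sigma_i}}u_{L_i,\sigma_i}\cdot\prod_{i\notin A}U_{L_i}
\]
over those $(\sigma_i)_{i\in A}$ for which
\[
\sum_{i\in A}t_{L_i-1+\sigma_i}+\sum_{i\notin A}t_{L_i}\le n.
\]
By (i) and this inequality, $b^n$ times such a product is an integer multiple of $\prod_{i\in A}u_{L_i,\sigma_i}$. Now (ii) gives the first claim. The second follows because $b^L-1$ divides $b^T-1$ whenever $L$ divides $T$.
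\end{proof}

This lemma produces polynomials. Put $W=b^T-1$. For every integer $m\ge0$,
\begin{equation}\label{eq:polynomial}
b^{n+Tm}S_n=(1+W)^m\,b^nS_n\equiv\sum_{j=0}^{w-1}\binom mj\,W^jb^nS_n\pmod 1.
\end{equation}
So a power of weight $w$ gives a polynomial in $m$ of degree at most $w-1$.

\subsection{The leading coefficient}\label{subsec:leading}

We now compute the coefficient of $\binom{m}{w-1}$ in~\eqref{eq:polynomial}. In what follows $\gamma\in(0,1/4)$ is a small parameter, and $N$ is a real number that is large in terms of $\gamma$. The constants in $O(\gamma)$ do not depend on $\gamma$.

\begin{lemma}\label{lem:leading}
Let $n\in(N,2N]$ be at distance at least $N^{1-\gamma}$ from every corner of $x^p$. Let $T$ be a positive common multiple of the stages active at $n$, and let $W=b^T-1$. Define the stage $M$ and the residue $\rho\in\{0,\ldots,M-1\}$ by
\[
pt_{M-1}\le n<pt_M,\qquad\rho\equiv n-pt_{M-1}\pmod M.
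\]
Then $M$ is active at $n$, and
\[
W^{w-1}b^nS_n\equiv\frac{c\,b^\rho}{b^M-1}+\frac{a}{q_0}\pmod1
\]
for some integers $c,a,q_0$ with $0<|c|\ll T^{w-1}$ and $1\le q_0\le N^{O(\gamma)}$. If $p=1$, one can take $a=0$.
\end{lemma}

\begin{proof}
First we check that the active stages are close to each other. If $L$ is active, then $n$ lies between two corners that differ by $t_L-t_{L-1}$. Hence $t_L\ge N^{1-\gamma}$. Also $t_{L-1}\le2N$. By~\eqref{eq:growth} we get $N^{1-\gamma}/\log N\ll b^{L/d}\ll N$. So for large $N$ any two active stages satisfy
\begin{equation}\label{eq:close}
b^{|L-L'|}\le N^{2d\gamma}.
\end{equation}
Now we consider the contribution $W^{w-1}b^nS_n(\mathbf L)$ of each box.

\emph{Boxes with an inactive coordinate.} By Lemma~\ref{lem:denominator}, the denominator of $b^nS_n(\mathbf L)$ divides $W^{w-d-1}$. The contribution is an integer.

\emph{Boxes whose coordinates are all active but not all equal.} By Lemma~\ref{lem:few} there are $O(1)$ of them, and there are none if $p=1$. Let $L\ne L'$ be two coordinates of such a box. The denominator given by Lemma~\ref{lem:denominator} is a product of $w$ divisors of $W$. Set aside one factor $b^L-1$ and one factor $b^{L'}-1$; the product of the others divides $W^{w-2}$. So the contribution is an integer multiple of
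\[
\frac{W}{(b^L-1)(b^{L'}-1)}.
\]
The least common multiple of $b^L-1$ and $b^{L'}-1$ divides $W$. Hence the reduced denominator of this fraction divides their greatest common divisor, which divides $b^{|L-L'|}-1$. By~\eqref{eq:close}, all these boxes together contribute a fraction $a/q_0$ with $q_0\le N^{O(\gamma)}$.

\emph{Boxes $(L,\ldots,L)$.} If $n<pt_{L-1}$, then $S_n(\mathbf L)=0$. If $n\ge pt_L$, then $b^nS_n(\mathbf L)=b^nU_L^p$ is an integer by (i). Only $L=M$ remains. The corners of this box are
\[
v_j=(p-j)\,t_{M-1}+j\,t_M\qquad(0\le j\le p).
\]
There is $j_0\in\{0,\ldots,p-1\}$ such that $v_{j_0}\le n<v_{j_0+1}$; this shows that $M$ is active. We have
\[
b^nS_n(M,\ldots,M)=\sum_{j=0}^{j_0}\binom pj\,b^{n-v_j}\,u_{M,0}^{p-j}\,u_{M,1}^j.
\]
By (i), all the exponents $n-v_j$ are congruent to $\rho$ modulo $M$. So by (ii), the number $(b^M-1)^w\,b^nS_n(M,\ldots,M)$ is an integer congruent to
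\[
b^\rho\kappa^p\sum_{j=0}^{j_0}(-1)^j\binom pj=b^\rho\kappa^p(-1)^{j_0}\binom{p-1}{j_0}
\]
modulo $b^M-1$. Finally,
\[
\frac{W}{b^M-1}=1+b^M+\ldots+b^{T-M}\equiv\frac TM\pmod{b^M-1}.
\]
Hence this box contributes $cb^\rho/(b^M-1)$ modulo $1$, where
\[
c=(-1)^{j_0}\binom{p-1}{j_0}\kappa^p\left(\frac TM\right)^{w-1}.
\]
This integer is not zero because $j_0\le p-1$.
\end{proof}

\subsection{From the leading coefficient to exponential sums}

Fix a power $x^p$ of weight $w$ as above. Fix also powers $y_1,\ldots,y_r$ ($r\ge0$) of arbitrary trimmed numbers, all of weight less than $w$. Call a stage $M$ of $x$ \emph{relevant for $N$} if $pt_{M-1}\le2N$ and $pt_M>N$. By~\eqref{eq:growth}, relevant stages satisfy
\begin{equation}\label{eq:relevant}
b^M\asymp(N/\log N)^d.
\end{equation}

The next estimate is the source of both theorems. It allows large coefficients, which will be needed for Copeland--Erd\H{o}s oracles.

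\begin{proposition}\label{prop:sum}
For every $\eps>0$ there exists $\delta>0$ such that the following holds for all sufficiently large $N$. Let $h,h_1,\ldots,h_r$ be integers of absolute value at most $2^{N^{1/3}}$. Assume that for every relevant stage $M$ the number $h$ is congruent modulo $b^M-1$ to a nonzero integer of absolute value at most $N^\delta$. Then for every interval $I$ of integers in $(N,2N]$
\[
\Bigl|\sum_{n\in I}e\bigl(b^n(hx^p+h_1y_1+\ldots+h_ry_r)\bigr)\Bigr|\le\eps|I|+N^{1-\delta}.
\]
If $p\ge2$, the same is true for $\eps=0$.
\end{proposition}

\begin{proof}
We will choose a small $\gamma$, and then $\delta<\gamma$.

Remove from $I$ the points at distance less than $N^{1-\gamma}$ from a corner of one of $x^p,y_1,\ldots,y_r$. The rest splits into $(\log N)^{O(1)}$ maximal intervals; remove those shorter than $N^{1-\gamma}$. Altogether we lose at most $N^{1-\gamma}(\log N)^{O(1)}$ terms.

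Let $J$ be one of the remaining intervals. For each of our powers, the truncation $S_n$ and the set of active stages are constant on $J$. Replace each power by its truncation. By~\eqref{eq:tail} and the bound on the coefficients, each term of the sum changes by at most $1/N$.

Let $T$ be the product of all stages that are active on $J$ for at least one of the powers, and let $W=b^T-1$. Each of these stages is $O(\log N)$, so Lemma~\ref{lem:few} gives $T\le(\log N)^{O(1)}$. Split $J$ into $T$ progressions of the form
\[
n,\ n+T,\ \ldots,\ n+(X-1)T,\qquad N^{1-2\gamma}\le X\le2N.
\]
By~\eqref{eq:polynomial}, applied to each power, the sum over such a progression is $\sum_{m<X}e(\varphi(m))$, where $\varphi$ is a linear combination of the $\binom mj$ with $j\le D:=w-1$. The powers $y_i$ have smaller weights and do not contribute to the coefficient of $\binom mD$. This coefficient is therefore $hW^{w-1}b^nS_n$, where $S_n$ is the truncation of $x^p$. We may change it by any integer, since $\binom mD$ is an integer.

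The stage $M$ of Lemma~\ref{lem:leading} is the same throughout $J$, and it is relevant. By that lemma and the assumption on $h$, we may take the coefficient of $m^D$ in $\varphi$ to be
\[
\lambda=\frac1{D!}\left(\frac{c'b^\rho}{b^M-1}+\frac{a'}{q_0}\right),
\qquad0<|c'|\le N^\gamma,\quad1\le q_0\le N^{O(\gamma)},
\]
where $c'$ and $a'$ are integers, and $a'=0$ if $p=1$.

\emph{The case $p\ge2$.} Here $D\ge2d+1\ge d+2$. Let $q$ be the reduced denominator of $\lambda$. Clearly $q\le D!\,q_0\,b^M$. On the other hand, $qq_0D!\,\lambda$ is an integer, so $b^M-1$ divides $qq_0c'b^\rho$. Since $b^M-1$ is coprime to $b$, it divides the nonzero integer $qq_0c'$. Together with~\eqref{eq:relevant} this gives
\[
N^{d-O(\gamma)}\le q\le N^{d+O(\gamma)}.
\]
Fix $\gamma$ so small that $1/q$, $1/X$ and $q/X^D$ are all at most $N^{-1/2}$; in particular, $\lambda\ne0$. Weyl's inequality with $\eta=2^{-w}$ bounds the sum over the progression by $O(XN^{-2^{-w}})$. Adding over all progressions and all $J$, we get the claim with $\eps=0$ and any positive $\delta<\min(\gamma,2^{-w})$.

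\emph{The case $p=1$.} Now $D=d$, and the denominator of $\lambda$ is too large for the previous argument. We use the size of $\lambda$ instead, as Davenport and Erd\H{o}s did. The residue $\rho$ is constant along each progression, since $M$ divides $T$. Keep only the progressions with
\[
N^{(2d+1)\gamma}\le b^\rho\le b^MN^{-3\gamma}.
\]
When $n$ runs through $J$, the residue $\rho$ runs cyclically through all $M\sim d\log_bN$ values. So we discard $O(\gamma)|J|$ terms. Fix $\gamma$ so that this is at most $\eps|J|$.

For the progressions we keep, $1/|\lambda|=d!\,(b^M-1)/(|c'|b^\rho)$ satisfies
\[
N^\gamma\le1/|\lambda|\le N^{d-(2d+1)\gamma}\le X^dN^{-\gamma}.
\]
If $d=1$, the sum is geometric, and its absolute value is at most $1/|\lambda|\le XN^{-\gamma}$. If $d\ge2$, put $q=\lfloor1/|\lambda|\rfloor$. Then $\lambda$ is within $q^{-2}$ of $1/q$ or $-1/q$, and Weyl's inequality with $\eta=\gamma2^{-d}$ gives $O(XN^{-\gamma2^{-d}})$. In both cases any positive $\delta<\gamma2^{-d}$ will do.
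\end{proof}

\subsection{Copeland--Erd\H{o}s numbers as oracles}

Proposition~\ref{prop:sum} with fixed coefficients already gives the normality of $y$ in Theorem~\ref{thm:main}. It remains to add the oracle $z=0.a_1a_2\ldots$, for which we have no formula. We use only that $z$ is almost periodic, with a period slightly different from the one that governs $x$.

Let $z$ be a thin Copeland--Erd\H{o}s number, and let $\ell(n)$ be the number of digits of the term $a_m$ that contains position $n+1$. The first $m$ terms occupy $(1+o(1))\,m\log_bm$ positions, so $m\asymp N/\log N$ for $n\in(N,2N]$. For these $n$,
\begin{equation}\label{eq:length}
\ell(n)=\log_b(N/\log N)+\log_b(a_m/m)+O(1).
\end{equation}
The middle term tends to infinity and is $o(\log N)$, uniformly in $n$.

\begin{lemma}\label{lem:periodic}
For fixed integers $g$ and $j\ge1$,
\[
\sum_{N<n\le2N}\bigl|e(gb^{n+j\ell(n)}z)-e(gb^nz)\bigr|=o(N).
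\]
\end{lemma}

\begin{proof}
Fix $\eps\in(0,1/2)$ and put $k=\lceil\eps\log_bN\rceil$. All the terms $a_m$ involved have size $N^{1+o(1)}$. So the quotients $\lfloor a_m/b^k\rfloor$ are positive, and, being nondecreasing, they change at most $N^{1-\eps+o(1)}$ times. Thus for all but $N^{1-\eps+o(1)}$ indices $m$, the terms $a_m,\ldots,a_{m+j}$ have the same length and differ only in their last $k$ digits.

Suppose that position $n+1$ lies in such a term $a_m$ and is not among its last $2k$ positions. Then the $k$ digits of $z$ after position $n$ coincide with the $k$ digits after position $n+j\ell(n)$, and the summand is $O(b^{-k})$. The number of other $n$ is at most $N^{1-\eps+o(1)}+O(kN/\log N)=O(\eps N)$. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:criterion} it is enough to show that $y+qz$ is normal for every rational $q$. Express $y$ through trimmed numbers, clear the denominators, and drop the constant term. The heaviest term stays unique, and by Wall's theorems these operations do not affect normality. We may also absorb the frequency from Wall's criterion into the coefficients. So it suffices to prove that
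\[
\Sigma:=\sum_{N<n\le2N}Y_nZ_n=o(N),
\]
where
\[
Y_n=e\bigl(b^n(hx^p+h_1y_1+\ldots+h_ry_r)\bigr),\qquad Z_n=e(gb^nz).
\]
Here $h\ne0$, $h_i$ and $g$ are fixed integers, and the powers are as in Proposition~\ref{prop:sum}.

We use van der Corput's method of averaging over shifts. Put $\tau=\tau(n)=d\,\ell(n)$. The range $(N,2N]$ splits into $O(\log N)$ intervals $I$ on which $\tau$ is constant. Fix a positive integer $R$. For $1\le i\le R$, shifting every $I$ by $i\tau$ changes $\Sigma$ by $O(R\log^2N)$. Averaging over $i$ and applying Lemma~\ref{lem:periodic}, we get
\[
\Sigma=\sum_{N<n\le2N}Z_n\cdot\frac1R\sum_{i=1}^RY_{n+i\tau}+o(N).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\frac{|\Sigma|^2}{N^2}\le\frac1R+\max_{1\le j<i\le R}\frac1N\Bigl|\sum_{N<n\le2N}Y_{n+i\tau}\overline{Y_{n+j\tau}}\Bigr|+o(1).
\end{equation}

On each $I$, the last sum has the form considered in Proposition~\ref{prop:sum}, with all coefficients multiplied by $b^{i\tau}-b^{j\tau}\le N^{O(R)}$. Let $M$ be a relevant stage. By~\eqref{eq:relevant} and~\eqref{eq:length}, the difference $\tau-M$ is positive for large $N$ and is $o(\log N)$. We have
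\[
h\,(b^{i\tau}-b^{j\tau})\equiv h\,\bigl(b^{i(\tau-M)}-b^{j(\tau-M)}\bigr)\pmod{b^M-1},
\]
and the right-hand side is a nonzero integer of size $N^{o(1)}$. So for every $\eps>0$ the proposition applies once $N$ is large. Summing over the intervals $I$, we bound the sum in~\eqref{eq:cs} by $\eps(N+1)+O(N^{1-\delta}\log N)$. Hence $\limsup_N|\Sigma|^2/N^2\le1/R+\eps$. As $R$ and $\eps$ are arbitrary, $\Sigma=o(N)$.

Finally, the powers $x_f,x_f^2,\ldots$ have different weights, and a rational constant term does not affect normality. This gives the statement about $P(x_f)$.
\end{proof}

\begin{proof}[Proof of the Corollary]
Consider a rational combination of the given numbers in which some number other than $1$ has a nonzero coefficient. If a power $x_f^p$ occurs in it, it is normal by Theorem~\ref{thm:main} and Wall's theorems. Otherwise it is normal by the theorems of Copeland--Erd\H{o}s and Wall. Normal numbers are irrational, so we get linear independence. We also see that every irrational element of the span is normal.

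If $y\notin\mathbb{Q}+\sum_i\mathbb{Q}z_i$, then every number $y+\sum_iq_iz_i$ with rational $q_i$ is an irrational element of the span. Proposition~\ref{prop:criterion} gives $\dim(y\cnd z)=1$, and then $\Dim(y\cnd z)=1$ as well.

In the other case, $hy\equiv\sum_ih_iz_i\pmod 1$ for some integers $h\ne0$ and $h_i$. The $k$-digit blocks of the $z_i$ after position $n$ determine $hb^ny$ modulo $1$ with error $O(b^{-k})$. This leaves $O(1)$ possibilities for the block of $y$. So $H_{k,N}(y\cnd z)=O(1)$, and both dimensions are $0$.
\end{proof}

\subsection{Discrepancy and long blocks}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We first show that, for some $\delta_1>0$,
\begin{equation}\label{eq:power-saving}
\sum_{n<N}e\bigl(b^n(h_1x_f+\ldots+h_px_f^p)\bigr)\ll N^{1-\delta_1}
\end{equation}
for all integers $h_i$ with $|h_i|\le N^{\delta_1}$ and $h_p\ne0$. Shifting $n$ by the constant $up$ from Section~\ref{subsec:fractions} changes the sum by $O(1)$. It turns the combination into $h_px^p$ plus a combination of lower powers of the trimmed number $x$ with integer coefficients $O(N^{\delta_1})$. Discard $O(\sqrt N)$ initial terms and split the rest into intervals $(N',2N']$ with $N'\ge\sqrt N$. Let $\delta_0$ be the exponent given by Proposition~\ref{prop:sum} for $\eps=0$. Then~\eqref{eq:power-saving} holds for any positive $\delta_1<\min(\delta_0,1)/2$.

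Part (a) follows from~\eqref{eq:power-saving} and the Erd\H{o}s--Tur\'an inequality with $R=N^{\delta_1/2}$. They give $D_N(P(x_f))\ll N^{-\delta_1/2}$.

For part (b), put $\delta=\delta_1/(2p)$ and $R=b^k$, so that $R^p\le N^{\delta_1/2}$. For a uniformly random $n<N$, let $\xi_i=\{b^nx_f^i\}$, where $1\le i\le p$. The $k$-digit block of $x_f^i$ is the integer $A_i=\lfloor R\xi_i\rfloor$. We smooth the distribution by adding noise. Let $\zeta_1,\ldots,\zeta_p\in[-1/2,1/2)$ be independent of each other and of $n$, with the Fej\'er density
\[
F(t)=\sum_{|h|<R}\Bigl(1-\frac{|h|}{R}\Bigr)e(ht)\ll\frac{R}{1+R^2t^2}.
\]
Put $A_i'=\lfloor R\{\xi_i+\zeta_i\}\rfloor$. Modulo $R$, the difference $A_i'-A_i$ is $\lfloor R\zeta_i\rfloor$ or $\lfloor R\zeta_i\rfloor+1$. Since $\Pr[\lfloor R\zeta_i\rfloor=j]\ll1/(1+j^2)$, this difference has entropy $O(1)$. Therefore
\[
H(A_p\cnd A_1,\ldots,A_{p-1})\ge H(A_p'\cnd A_1',\ldots,A_{p-1}')-O(1).
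\]

The density of the point $(\xi_i+\zeta_i)_{i\le p}$ on the torus is a trigonometric polynomial with at most $(2R)^p$ terms. By~\eqref{eq:power-saving}, the terms that depend on the last coordinate have coefficients $O(N^{-\delta_1})$. Deleting them amounts to averaging over the last coordinate. It gives a distribution in which this coordinate is uniform and independent of the others, so the corresponding conditional block entropy is exactly $k$. The two distributions are at total variation distance $O(N^{-\delta_1/2})$. The tuple of blocks takes at most $R^p\le N$ values, so the conditional entropies differ by $O(N^{-\delta_1/2}\log N)=O(1)$. This proves (b).
\end{proof}

\section*{Final remarks}

\textbf{Questions}. The proof works because the leading coefficient does not depend, in any essential way, on the numerators that we cannot compute. This suggests several questions that we cannot answer.

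\begin{itemize}
\item Is the product $BC$ normal? Here the leading coefficient involves a long prefix of $C$ taken modulo $b^M-1$, where $M$ is a stage of $B$, and we have no control over this residue.

\item Can equal weights be allowed when the polynomials have different degrees? For example, is each power of each number $0.1^d\,2^d\,3^d\ldots$ normal relative to any finite set of the other such powers?

\item Are $1/C$ and $\sqrt C$ normal relative to $C$? Is $E^2$ normal relative to $E$? Our method does not even show that these three numbers are normal.
\end{itemize}

\end{document}
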